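# Interacting Items Keep Time at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional data record which items (e.g., mutations) have accumulated in a sample, but not for how long. Gotovos et al. (2021) proved that $m$ independent items with a common rate reveal this time: its posterior mean has error $\mathcal O(\sqrt{\log m/m})$ and its posterior variance is $\mathcal O(1/m)$. We prove the optimal error $\mathcal O(1/\sqrt m)$ and variance of exact order $1/m$ for items that have different bounded rates and attract or repel one another. The interactions need not be weak. It suffices that the signed interaction matrix has bounded spectral norm, or that each item has boundedly many parents and $o(m)$ children. Neither the bound on the norm nor the bound on the number of children can be relaxed. For weak or subcritical interactions we also prove a Gaussian limit with exact constants.

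## 1 Introduction

Continuous-time Markov chains on sets are a standard model for the accumulation of genetic alterations in tumors (Schill et al., 2019). Each tumor is usually seen once, at an unknown time, which makes the order of events hard to infer. Gotovos et al. (2021) showed that additional items can supply the missing time by acting as a "background clock". Their main theorem assumes that these items are independent and identically distributed, and its proof computes the time posterior in closed form. For unequal rates and for interacting pairs they give numerical evidence.

Unequal rates alone are covered by item response theory. Chang and Stout (1993) proved asymptotic normality of the posterior of a latent variable given many conditionally independent binary items. Kornely and Kateri (2022) extended this to several latent variables, and Cui and Xu (2026) to estimated item parameters. For dependent items, Junker (1991) proved consistency of point estimates under essential independence, a hypothesis on the average covariance of the observed items. We know of no earlier rate for the time posterior of an interacting chain, whose likelihood is a sum over all arrival orders.

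In this paper, we obtain optimal finite-sample rates from conditions on the parameter matrix alone. One condition allows dense interactions, and the other allows sparse networks with hubs of nearly linear degree. We show that both are sharp. We then determine the limiting posterior for a class that includes the setting of the earlier theorem and the interacting pairs that were previously only simulated.

## 2 Problem setup

Let $V=\{1,\dots,m\}$ be the set of background items, and let $\Theta\in\mathbb R^{m\times m}$ be their parameter matrix. Put $w_j=e^{\theta_{jj}}$, and define the *interaction matrix* $A$ by $A_{ij}=e^{\theta_{ij}}-1$ for $i\ne j$ and $A_{jj}=0$. The chain $X_t$ starts at $\emptyset$. In state $S$ it adds an item $j\notin S$ at rate
$$r_j(S)=w_j\prod_{i\in S}(1+A_{ij}).$$
We write $q(S)=\sum_{j\notin S}r_j(S)$, $P_t$ for the law of $X_t$, and $p_t(S)=P_t(\{S\})$.

The observation time $T$ has prior density $e^{-t}$, so its posterior is
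$$p(t\mid S)=\frac{p_t(S)e^{-t}}{p(S)},\qquad p(S)=\int_0^\infty p_t(S)e^{-t}\,dt .$$
Its mean and variance are $M_{\rm post}$ and $V_{\rm post}$. As in the theorem of Gotovos et al., $\Theta$ is known and $S$ is drawn from $P_{t^*}$ for a fixed true time $t^*>0$.

Our upper bounds assume that, for some $0<a\le b$,
$$w_j\ge a\quad\text{and}\quad r_j(S)\le b\qquad\text{for all } j \text{ and } S\not\ni j. \tag{1}$$
This places no limit on the strength of repulsion.

If $i\neq j$ and $\theta_{ij}\ne0$, we call $i$ a *parent* of $j$ and $j$ a *child* of $i$. The *family* of $j$ consists of $j$ and its parents. The *interaction graph* $H$ joins two items when some family contains both. We denote the spectral norm by $\|\cdot\|$.

## 3 The value of interacting items

### 3.1 Warmup example

Some restriction on the interactions is needed. Split $m=K(\Delta+1)$ items into $K$ groups, each made of one hub and its $\Delta$ children. Let $\theta_{ij}=-\log m$ when $j$ is a child of hub $i$, and let all other parameters be zero. Then (1) holds with $a=b=1$, and no item has more than one parent.

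**Proposition 1.** *In this model, $V_{\rm post}\ge1/4$ with probability at least $(1-e^{-t^*})^{m/(\Delta+1)}$.*

The proof is in Appendix A. A bounded number of hubs can therefore stop the clock with constant probability, however many items there are.

### 3.2 Interacting items as a background clock

Our main result gives two conditions, each of which is enough for a working clock.

**Theorem 1.** *Assume (1), let $\delta\in(0,1)$, and put $L=\log(e/\delta)$.*

*(i) Suppose $\|A\|\le\kappa$. There is $C=C(a,b,t^*,\kappa)$ such that, if $m\ge CL^2$, then with probability at least $1-\delta$,*
$$|M_{\rm post}-t^*|\le \frac{CL}{\sqrt m},\qquad \frac{(t^*)^2}{8m}\le V_{\rm post}\le \frac{CL^2}{m}.$$

*(ii) Suppose every item has at most $D$ parents and at most $\Delta$ children. There is $C=C(a,b,t^*,D)$ such that, if $m\ge C(\Delta+1)L$, then with probability at least $1-\delta$,*
$$|M_{\rm post}-t^*|\le C\sqrt{\frac Lm},\qquad \frac{(t^*)^2}{8m}\le V_{\rm post}\le \frac{CL}{m}.$$

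The setting of Gotovos et al. is $A=0$ with equal $w_j$. The proof is in Appendix B.

In part (i), the count $|S|$ is an accurate clock. Coupling bounds for particle systems control such counts through absolute values of influences (Chazottes et al., 2008; Redig and Völlering, 2010), whereas our condition benefits from cancellation. For example, let $K$ items act on $K^2$ others, with the nonzero block of $A$ equal to $1/K$ times $K$ rows of a Hadamard matrix. Then $\|A\|=1$, while the matrix of absolute values has norm $\sqrt K$.

In part (ii), hubs can make $|S|$ fluctuate by far more than $\sqrt m$, yet the error bound does not depend on $\Delta$. Here we read the time from items that have no $H$-neighbor in $S$. A suitable subset of these is exactly independent given the rest of the sample.

### 3.3 Discussion

Proposition 1 shows that the requirement $m\gtrsim(\Delta+1)\log(1/\delta)$ in part (ii) is necessary up to a constant. The next result, proved in Appendix C, addresses the error rate and the condition in part (i).

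**Proposition 2.** *(i) Let $\Theta$ be arbitrary, $\delta\le1/16$, $m\ge\log(1/\delta)$, and $\epsilon=\sqrt{\log(1/\delta)/(4m)}$. At one of the true times $t^*$ and $(1-\epsilon)t^*$, any given estimator errs by at least $\epsilon t^*/2$ with probability greater than $\delta$.*

*(ii) There is $c=c(t^*)>0$ with the following property. For all $1\le K\le m$, some model satisfying (1) with $a=b=1$ has $\|A\|\le\sqrt{m/K}$, and $V_{\rm post}\ge c/K$ with probability at least $1-2e^{-cK}$.*

The error bounds of Theorem 1 are thus optimal in $m$, and the one in part (ii) is also optimal in $\delta$. If $\|A\|$ is allowed to grow, however slowly, then $mV_{\rm post}$ can diverge in probability.

Theorem 1 carries over to a separate block of items of interest. If that block has total jump rate at most $\bar q$, its laws at times $t$ and $t^*$ are within $\bar q|t-t^*|$ in total variation. With high probability, its law given $S$ is therefore within $\mathcal O(\bar q/\sqrt m)$ of its law given the true time.

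## 4 Exact asymptotics of the time posterior

Let $\ell_t(S)=\log p_t(S)$, with primes denoting derivatives in $t$. Let $I_m=\mathbb E[\ell'_{t^*}(S)^2]$ be the Fisher information about time.

**Theorem 2.** *Consider models with $m\to\infty$ that satisfy (1) with fixed $a,b$. Assume one of the following.*

- *Weak interactions: $\displaystyle\eta:=\max_i\sum_{j\ne i}(|\theta_{ij}|+|\theta_{ji}|)\le\frac1{200(1+bt^*)}$.*
- *Subcritical interactions: the degrees of $H$ are at most a fixed $d$, and $(d-1)(1-e^{-bt^*})<1$.*

*Then $cm\le I_m\le m/(t^*)^2$ for a constant $c>0$, and*
$$\sqrt{I_m}\,(M_{\rm post}-t^*)\to\mathcal N(0,1)\ \text{ in distribution},\qquad I_mV_{\rm post}\to1\ \text{ in probability}.$$
*The total variation distance between the posterior and $\mathcal N(M_{\rm post},1/I_m)$ tends to zero in probability.*

The proof is in Appendix D. When $d\le2$, the second condition holds at every time and for every interaction strength. This covers the attractive and repulsive pairs simulated by Gotovos et al.

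For independent items with common rate $w$, we recover the classical limit $mV_{\rm post}\to(e^{wt^*}-1)/w^2$. It is less than half of their constant $(2e^{wt^*}-1)/w^2$, so Theorem 2 implies both of their bounds.

## 5 Conclusion

A background clock needs neither independence nor weak dependence to reach the optimal rate. Two questions remain open. We do not know whether $L$ can be replaced by $\sqrt L$ in Theorem 1(i), or whether the Gaussian limit holds under the hypotheses of Theorem 1 alone.

## A Proof of Proposition 1

The second inequality below is an instance of the bound of Aldous and Shepp (1987) for phase-type laws.

**Lemma 1.** *Given $S$ and the order in which its items arrived, $T$ is a sum of $|S|+1$ independent exponential variables with rates $1+q(R)$, one for each visited state $R$. Consequently,*
$$V_{\rm post}\ge(1+q(S))^{-2},\qquad V_{\rm post}\ge M_{\rm post}^2/(m+1).$$

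*Proof.* Let $h_0,\dots,h_k$ be the times spent before $T$ in the visited states $R_0,\dots,R_k=S$. Their joint density with the order is the product of the $k$ jump rates times $\exp(-\sum_i(1+q(R_i))h_i)$. This proves the first claim.

Given the order, the variance of $T$ is $\sum_i(1+q(R_i))^{-2}$. This is at least its last term. By Cauchy–Schwarz, it is also at least the squared conditional mean divided by $k+1$. Average over orders, using the law of total variance and Jensen's inequality. ∎

*Proof of Proposition 1.* The hubs arrive independently at rate one, so all are present with probability $(1-e^{-t^*})^K$. In that case every remaining rate is $1/m$, so $q(S)\le1$. Lemma 1 gives $V_{\rm post}\ge1/4$. ∎

## B Proof of Theorem 1

We reduce the theorem to the construction of tests, following the approach of Le Cam and Schwartz (see Ghosal et al., 2000). We then build the tests under each hypothesis. Throughout, $\tau=2t^*$, and the constants $c,C$ may change from line to line.

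### From tests to posterior moments

**Lemma 2.** *For every $\Theta$ and $0<t<2s$,*
$$\sum_S\frac{p_s(S)^2}{p_t(S)}\le\big(1-(1-t/s)^2\big)^{-m}.\tag{2}$$
*Moreover, $\mathbb E_{t^*}[p_{t^*}(S)/p(S)]\le3e^{t^*}\sqrt m/t^*$.*

*Proof.* Generate the successive states $R_0,\dots,R_m$ first. Take the holding times to be $E_i/q(R_{i-1})$, with independent standard exponentials $E_i$. Then $X_t=R_k$ for the largest $k$ with $\sum_{i\le k}(E_i/t)/q(R_{i-1})\le1$. Thus $P_t$ is the image of $m$ independent rate-$t$ exponentials under a Markov kernel that does not depend on $t$. Data processing for the $\chi^2$ divergence gives (2), since
$$\int_0^\infty\frac{s^2e^{-2sx}}{te^{-tx}}\,dx=\frac1{1-(1-t/s)^2}.$$

Let $U$ be uniform on $[t^*-t^*/(2\sqrt m),\,t^*]$. Then $p(S)\ge \frac{t^*e^{-t^*}}{2\sqrt m}\,\mathbb E_U\,p_U(S)$. By Jensen's inequality and (2),
$$\mathbb E_{t^*}\frac{p_{t^*}(S)}{p(S)}\le\frac{2e^{t^*}\sqrt m}{t^*}\Big(1-\frac1{4m}\Big)^{-m},$$
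and the last factor is at most $4/3$. ∎

Put $y(t)=\sqrt m\min(|t-t^*|,t^*)$. For $\alpha\in\{1,2\}$ and $\varepsilon\ge0$, call the model *$(\alpha,\varepsilon)$-separated*, with constants $c_0,C_0>0$, if for each $0<x\le t^*\sqrt m$ there is $G_x\subseteq2^V$ such that
$$P_{t^*}(G_x^c)\le\varepsilon+C_0e^{-c_0x^\alpha},\qquad P_t(G_x)\le C_0e^{-c_0y(t)^\alpha}\ \text{ whenever }y(t)\ge x.$$
Define
$$\Psi_x(S)=\int_{\sqrt m|t-t^*|\ge x}m(t-t^*)^2\,p(t\mid S)\,dt .$$

**Lemma 3.** *In an $(\alpha,\varepsilon)$-separated model, for $0<x\le t^*\sqrt m$ and $\delta\in(0,1)$,*
$$P_{t^*}(\Psi_x>\delta)\le\varepsilon+C\delta^{-1/2}e^{-c_0x^\alpha/4},\qquad C=C(c_0,C_0,t^*).$$

*Proof.* Let $N(S)=\Psi_x(S)p(S)/p_{t^*}(S)$. Using Fubini's theorem and splitting the integral at $\tau$,
$$\begin{aligned}
\mathbb E_{t^*}[\mathbf 1_{G_x}N]&=\int_{y(t)\ge x}m(t-t^*)^2P_t(G_x)e^{-t}\,dt\\
&\le\frac{2C_0}{\sqrt m}\int_x^\infty y^2e^{-c_0y^\alpha}dy+2C_0\,m\,e^{-c_0(t^*\sqrt m)^\alpha}\\
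&\le\frac C{\sqrt m}\,e^{-c_0x^\alpha/2}.
\end{aligned}$$
The last step uses $x\le t^*\sqrt m$ and the boundedness of $m^{3/2}e^{-c_0(t^*\sqrt m)^\alpha/2}$.

Since $\Psi_x=N\cdot p_{t^*}/p$, Cauchy–Schwarz and Lemma 2 give $\mathbb E_{t^*}[\mathbf 1_{G_x}\sqrt{\Psi_x}]\le Ce^{-c_0x^\alpha/4}$. Apply Markov's inequality and add $P_{t^*}(G_x^c)$. ∎

We will also use the following construction of the chain under (1). Give each item an independent Poisson process of rate $b$. At each point of the process of an absent item $j$, add $j$ with probability $r_j/b$. An item is *silent up to $t$* if its process has no point in $[0,t]$. Items are silent independently, with probability $e^{-bt}$, and silent items are absent from $X_t$.

### Tests under a spectral bound

For $f:2^V\to\mathbb R$ and $j\notin S$, put $\nabla_jf(S)=f(S\cup\{j\})-f(S)$, and let $|\nabla f|^2(S)=\sum_{j\notin S}(\nabla_jf(S))^2$. The generator is $Qf(S)=\sum_{j\notin S}r_j(S)\nabla_jf(S)$. Write $f_t=e^{tQ}f$ and $\mu(t)=\mathbb E|X_t|$.

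The next lemma uses the commutation method of Bakry and Émery (1985). See Boudou et al. (2006) for its use in reversible particle systems.

**Lemma 4.** *Assume (1) and $\|A\|\le\kappa$. Put $\lambda=b(2\kappa+\kappa^2)$ and $\sigma=e^{\lambda\tau/2}\sqrt m$. For all $t\le\tau$ and all $f$,*
$$\operatorname{Var}f(X_t)\le bt\,e^{\lambda t}\,\mathbb E|\nabla f|^2(X_t),\tag{3}$$
$$\mathbb E\exp\big(\pm(|X_t|-\mu(t))/\sigma\big)\le e^{b\tau}.\tag{4}$$

*Proof.* Fix $S$ and $t$. For distinct $i,j\notin S$, put $g_i=\nabla_if_t(S)$, $h_{ij}=\nabla_i\nabla_jf_t(S)$ and $r_j=r_j(S)$. All sums below run outside $S$. Since $r_j(S\cup\{i\})=r_j(1+A_{ij})$,
$$\nabla_iQf_t=-r_ig_i+\sum_{j\ne i}r_j\big(A_{ij}g_j+(1+A_{ij})h_{ij}\big).$$
We also have
$$Q|\nabla f_t|^2=-\sum_ir_ig_i^2+\sum_{i\ne j}r_j(2g_ih_{ij}+h_{ij}^2).$$
Because $\partial_t|\nabla f_t|^2=2\sum_ig_i\nabla_iQf_t$, it follows that
$$(\partial_t-Q)|\nabla f_t|^2=-\sum_ir_ig_i^2+2\sum_{i\ne j}g_iA_{ij}r_jg_j+\sum_{i\ne j}r_j(2A_{ij}g_ih_{ij}-h_{ij}^2).$$
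The middle term is at most $2b\kappa\sum_ig_i^2$. Completing the square bounds the last term by $b\sum_{i,j}A_{ij}^2g_i^2$. This is at most $b\kappa^2\sum_ig_i^2$, because each row of $A$ has Euclidean norm at most $\kappa$.

Hence $(\partial_t-Q)|\nabla f_t|^2\le\lambda|\nabla f_t|^2$. The function $s\mapsto e^{-\lambda s}e^{(t-s)Q}|\nabla f_s|^2$ is therefore nonincreasing, which gives
$$|\nabla f_t|^2\le e^{\lambda t}e^{tQ}|\nabla f|^2.\tag{5}$$

By (5),
$$\frac d{ds}\mathbb E f_{t-s}(X_s)^2=\mathbb E\sum_{j\notin X_s}r_j(X_s)\big(\nabla_jf_{t-s}(X_s)\big)^2\le be^{\lambda t}\,\mathbb E|\nabla f|^2(X_t).$$
Integrating over $[0,t]$ proves (3).

For (4), take $f(S)=\pm|S|/\sigma$. By (5), $|\nabla f_s|^2\le1$ for $s\le\tau$. Since $e^u-1-u\le u^2$ for $|u|\le1$,
$$\frac d{ds}\mathbb Ee^{f_{t-s}(X_s)}=\mathbb E\Big[e^{f_{t-s}}\sum_jr_j\big(e^{\nabla_jf_{t-s}}-1-\nabla_jf_{t-s}\big)\Big](X_s)\le b\,\mathbb Ee^{f_{t-s}(X_s)}.$$
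Grönwall's inequality finishes the proof. ∎

**Lemma 5.** *Under (1) and $\|A\|\le\kappa$, we have $\mu'(t)\ge\gamma m$ on $[0,\tau]$, and the model is $(1,0)$-separated. The positive constants $\gamma,c_0,C_0$ depend only on $a,b,t^*,\kappa$.*

*Proof.* Let $N_j=\{j\}\cup\{i:A_{ij}<-1/2\}$. Each column of $A$ has norm at most $\kappa$, so $|N_j|\le1+4\kappa^2$. For $t\le\tau$, the set $N_j$ therefore misses $X_t$ with probability at least $\beta=e^{-b\tau(1+4\kappa^2)}$.

If $N_j\cap S=\emptyset$, the inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$ gives
$$r_j(S)\ge a\exp\big((A^\top\mathbf 1_S)_j-\kappa^2\big).$$
Since $\|A^\top\mathbf 1_S\|^2\le\kappa^2m$, at most $\beta m/2$ coordinates of $A^\top\mathbf 1_S$ lie below $-\kappa\sqrt{2/\beta}$. Thus
$$\mu'(t)=\mathbb E\,q(X_t)\ge\tfrac12\beta a\,e^{-\kappa^2-\kappa\sqrt{2/\beta}}\,m=:\gamma m.$$

Let $G_x=\{S:\big||S|-\mu(t^*)\big|\le\gamma x\sqrt m/2\}$, $c_0=\gamma e^{-\lambda\tau/2}/2$ and $C_0=2e^{b\tau}$. The bound on $P_{t^*}(G_x^c)$ follows from (4).

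If $t\le\tau$ and $y(t)\ge x$, every $S\in G_x$ satisfies $\big||S|-\mu(t)\big|\ge\gamma y(t)\sqrt m/2$. So (4) gives the bound on $P_t(G_x)$.

If $t>\tau$, then $y(t)=t^*\sqrt m$. Since the chain only grows, $X_t\in G_x$ implies $|X_\tau|\le\mu(\tau)-\gamma t^*m/2$. We apply (4) at time $\tau$. ∎

### Tests for sparse networks

Write the arrival times of the items of $S$ as $tu_j$, and put $S_v=\{j\in S:u_j\le v\}$. Integrating the path density gives
$$p_t(S)=t^{|S|}\int_{[0,1]^S}\prod_{j\in S}r_j(\{i\in S:u_i<u_j\})\,\exp\Big(-t\int_0^1q(S_v)\,dv\Big)\,du.\tag{6}$$
Define $o_S(t)=p_t(S)/p_t(\emptyset)$, where $p_t(\emptyset)=e^{-tq(\emptyset)}$.

**Lemma 6.** *If $B_1,\dots,B_n$ are the connected components of $S$ in $H$, then $o_S=\prod_lo_{B_l}$.*

*Proof.* The $j$th summand of $q(R)=\sum_j\mathbf 1\{j\notin R\}r_j(R)$ depends only on the intersection of $R$ with the family of $j$. That family is a clique of $H$, so it meets at most one $B_l$. For $R\subseteq S$ we therefore have
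$$q(R)-q(\emptyset)=\sum_l\big(q(R\cap B_l)-q(\emptyset)\big).$$
Likewise $r_j(R)=r_j(R\cap B_l)$ for $j\in B_l\setminus R$. After division by $p_t(\emptyset)$, the integral (6) factorizes. ∎

We apply this on an independent set of $H$, as in the coding method of Besag (1974).

**Lemma 7.** *Assume (1), and let every item have at most $D$ parents and $\Delta$ children. Then the model is $(2,e^{-cm/(\Delta+1)})$-separated. The positive constants $c,c_0,C_0$ depend only on $a,b,t^*,D$.*

*Proof.* We may assume $D\ge1$. The graph $H$ has maximum degree at most $D(\Delta+1)$ and average degree at most $D(D+1)$. So at least $m/2$ items have degree at most $d=2D(D+1)$. Among these, choose greedily an independent set $J$ with $|J|\ge m/(2(d+1))$. Define
$$F(S)=\{j\in J:\text{no neighbor of }j\text{ belongs to }S\}.$$

*The set $F$ is large.* Let $W$ count the items of $J$ whose neighbors are all silent up to $t^*$. Then $|F(X_{t^*})|\ge W$ and $\mathbb EW\ge2\beta m$, where $\beta=e^{-bdt^*}/(4(d+1))$.

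Changing whether $i$ is silent changes $W$ by at most the number $c_i$ of neighbors of $i$ in $J$. We have $c_i\le D(\Delta+1)$ and $\sum_ic_i\le dm$. The inequality $\mathbb P(W\le\mathbb EW-u)\le\exp(-2u^2/\sum_ic_i^2)$ of McDiarmid (1989) gives
$$P_{t^*}(|F|<\beta m)\le\exp\Big(-\frac{2\beta^2m}{dD(\Delta+1)}\Big)=:\varepsilon.$$

*The items of $F$ are conditionally independent.* Since $J$ is independent, $F(S)$ depends only on $S\setminus J$. Condition on $S\setminus F(S)=R$. The possible samples are then $R\cup B$ with $B\subseteq F(R)$, and each item of $B$ is isolated in $R\cup B$. Lemma 6 gives
$$p_t(R\cup B)=p_t(R)\prod_{j\in B}o_{\{j\}}(t).$$
Under $P_t$, the indicators of the items of $F$ are thus conditionally independent, with means $\pi_j(t)=o_{\{j\}}(t)/(1+o_{\{j\}}(t))$.

By (6),
$$o_{\{j\}}(t)=w_j\int_0^te^{-(q(\{j\})-q(\emptyset))v}\,dv,$$
and $|q(\{j\})-q(\emptyset)|\le b(d+1)$ for $j\in J$. Hence $\pi_j$ is increasing on $(0,\infty)$, and $\pi_j'\ge\gamma$ on $[0,\tau]$ for some $\gamma=\gamma(a,b,t^*,D)>0$.

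*The test.* Let $G_x$ consist of the sets $S$ with $|F|\ge\beta m$ and
$$\Big|\frac1{|F|}\sum_{j\in F}\big(\mathbf 1\{j\in S\}-\pi_j(t^*)\big)\Big|\le\frac{\gamma x}{2\sqrt m}.$$
Hoeffding's inequality, applied conditionally, gives $P_{t^*}(G_x^c)\le\varepsilon+2e^{-\beta\gamma^2x^2/2}$. Under $P_t$, the average above has conditional mean at least $\gamma y(t)/\sqrt m$ in absolute value. For $y(t)\ge x$, the same inequality gives $P_t(G_x)\le e^{-\beta\gamma^2y(t)^2/2}$. ∎

### Completing the proof

*Proof of Theorem 1.* In case (i), Lemma 5 gives separation with $\alpha=1$ and $\varepsilon=0$. In case (ii), Lemma 7 gives $\alpha=2$, and the hypothesis on $m$ gives $\varepsilon\le\delta/2$.

Take $x=C_1L^{1/\alpha}$, with $C_1$ large enough that the last term in Lemma 3 is at most $\delta/2$. For a large enough $C$, the hypothesis on $m$ implies $m\ge4(x^2+1)/(t^*)^2$. So Lemma 3 applies, and with probability at least $1-\delta$,
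$$(M_{\rm post}-t^*)^2+V_{\rm post}\le\frac{x^2+\Psi_x}m\le\frac{x^2+1}m.$$
This proves the upper bounds. On the same event $M_{\rm post}\ge t^*/2$, so Lemma 1 gives $V_{\rm post}\ge(t^*)^2/(8m)$. ∎

## C Proof of Proposition 2

*Part (i).* Put $t=(1-\epsilon)t^*$, and suppose that an estimator $\hat t$ violates the claim. The event $B=\{|\hat t-t^*|<\epsilon t^*/2\}$ then has $P_{t^*}(B)\ge1-\delta$ and $P_t(B)\le\delta$. Since $\epsilon\le 1/2$, Cauchy–Schwarz and (2) give
$$(1-\delta)^2\le\delta(1-\epsilon^2)^{-m}\le\delta e^{2m\epsilon^2}=\sqrt\delta\le1/4,$$
which is a contradiction.

*Part (ii).* Call $K$ of the items regulators and the rest targets. Put $\theta_{ij}=-1/K$ for every regulator $i$ and target $j$, and set all other parameters to zero. All rates lie in $[1/e,1]$, and
$$\|A\|=(1-e^{-1/K})\sqrt{K(m-K)}\le\sqrt{m/K}.$$
We show that every $S$ containing $k\ge1$ regulators satisfies
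$$V_{\rm post}\ge\frac cK\Big(\frac kK\Big)^3\Big(\frac{|S|}m\Big)^2\tag{7}$$
for an absolute constant $c>0$. The claim then follows from Hoeffding's inequality, because $k\sim\mathrm{Bin}(K,1-e^{-t^*})$ and $|S|$ dominates $\mathrm{Bin}(m,1-e^{-t^*/e})$.

For $0\le l\le k$, let $h_l$ be the time spent before $T$ with exactly $l$ regulators present. Put $y_l=e^{-l/K}h_l$ and $Y=\sum_ly_l$. Given the path of the regulators, the targets are absent independently with probability $e^{-Y}$. The posterior density of $(y_l)$ therefore has the form
$$g(Y)\exp\Big(-\sum_l\nu_ly_l\Big),\qquad \nu_l=(1+K-l)e^{l/K}\in(0,3K].$$
All probabilities below refer to this posterior.

Let $n=\lfloor(k+1)/2\rfloor\ge k/2$. Condition on the sums $z_l=y_l+y_{l+n}$ for $0\le l<n$, and on the unpaired coordinate if there is one. The variables $y_0,\dots,y_{n-1}$ become independent, with densities proportional to $e^{-(\nu_l-\nu_{l+n})y}$ on $[0,z_l]$. These densities are at most $1/z_l+3K$, and a density bounded by $B$ has variance at least $1/(12B^2)$. After substituting $y_{l+n}=z_l-y_l$ in $T=\sum_le^{l/K}y_l$, each $y_l$ with $l<n$ has a coefficient of absolute value at least $n/K$. Hence
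$$V_{\rm post}\ge\frac{n^2}{12K^2}\sum_{l<n}\mathbb E\big[(1/z_l+3K)^{-2}\big].\tag{8}$$

Now condition on $Y$ only. The density of $y_l$ is proportional to $(Y-y)^{k-1}\phi(Y-y)$, where $\phi(x)$ is the average of $\exp(-x\sum_{i\ne l}(\nu_i-\nu_l)u_i)$ over $u$ in the unit simplex. Since $|(\log\phi)'|\le3K$, the logarithmic derivative of this density on $[0,Y/2]$ is at most $B=2K/Y+3K$ in absolute value.

As $1/B\le Y/2$, the density varies by a factor of at most $e$ on $[0,1/B]$, and so is at most $eB$ there. With conditional probability at least $1/2$, we thus have $z_l\ge y_l\ge1/(2eB)$. On that event $1/z_l+3K\le7B\le35K/\min(Y,1)$. Substituting in (8) gives
$$V_{\rm post}\ge c\,k^3K^{-4}\,\mathbb E\min(Y,1)^2.$$

Finally, $Y\ge T/e$. By Lemma 1, $(m+1)T$ dominates a $\mathrm{Gamma}(|S|+1,1)$ variable. Such a variable exceeds half its mean with probability at least $1/8$, by the Paley–Zygmund inequality. So $Y\ge|S|/(2em)$ with probability at least $1/8$, which proves (7). ∎

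## D Proof of Theorem 2

The main task is to bound derivatives of the log-likelihood. For weak interactions we use a standard cluster expansion estimate (Kotecký and Preiss, 1986), with an inductive proof in the style of Dobrushin (1996).

**Lemma 8.** *Let $(u_i)_{i\in V}$ be independent. Let $\Phi_\omega$ be finitely many bounded complex functions, each depending only on the coordinates in a nonempty set $U_\omega$. Suppose that*
$$\sum_{\omega:\,i\in U_\omega}4^{|U_\omega|}\|\Phi_\omega\|_\infty\le\tfrac12\qquad\text{for all }i.\tag{9}$$
*Put $Z_\Lambda=\mathbb E\exp\sum_{\omega:\,U_\omega\subseteq\Lambda}\Phi_\omega$. Then $Z_\Lambda\ne0$ and $|Z_\Lambda/Z_{\Lambda\setminus\{i\}}-1|\le1/2$ for all $i\in\Lambda\subseteq V$.*

*Proof.* Put $f_\omega=2^{|U_\omega|}\|e^{\Phi_\omega}-1\|_\infty$. By (9), every $\|\Phi_\omega\|_\infty$ is at most $1/8$, so
$$\sum_{\omega:\,i\in U_\omega}2^{|U_\omega|}f_\omega\le e^{1/8}/2<\log2.$$
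Call a collection $\Gamma$ of indices connected if the intersection graph of its sets $U_\omega$ is connected, and let $U_\Gamma$ be their union. Let $s_n$ be the maximum over $i$ of $\sum_\Gamma\prod_{\omega\in\Gamma}f_\omega$, summed over connected $\Gamma$ with $i\in U_\Gamma$ and $|\Gamma|\le n$.

Remove from such a collection the indices whose sets contain $i$. The remaining components have disjoint supports, and each meets the set of a removed index. We can therefore assign them to distinct items of those sets, which gives
$$s_{n+1}\le\max_i\prod_{\omega:\,i\in U_\omega}\big(1+f_\omega(1+s_n)^{|U_\omega|}\big)-1.$$
Starting from $s_0=0$, we obtain $s_n\le1$ for all $n$.

Next expand $\prod_\omega(1+(e^{\Phi_\omega}-1))$ and separate the component that covers $i$. By independence,
$$Z_\Lambda=Z_{\Lambda\setminus\{i\}}+\sum_{\Gamma\text{ connected},\ i\in U_\Gamma\subseteq\Lambda}Z_{\Lambda\setminus U_\Gamma}\;\mathbb E\prod_{\omega\in\Gamma}(e^{\Phi_\omega}-1).$$
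We induct on $|\Lambda|$, starting from $Z_\emptyset=1$. The inductive hypothesis gives $|Z_{\Lambda\setminus U_\Gamma}/Z_{\Lambda\setminus\{i\}}|\le2^{|U_\Gamma|-1}$. Hence $|Z_\Lambda/Z_{\Lambda\setminus\{i\}}-1|\le\frac12\sup_ns_n\le\frac12$. ∎

**Lemma 9.** *Under either hypothesis of Theorem 2, there are $t_0\in(0,t^*/2]$ and $C$, independent of $m$, such that*
$$\mathbb E_{t^*}\sup_{|t-t^*|\le t_0}|\ell'''_t(S)|\le Cm,\qquad\mathbb E_{t^*}|\nabla\ell''_{t^*}|^2(S)\le Cm.$$

*Proof. Weak interactions.* In (6), put $u_j=\infty$ for $j\notin S$, and let $x_j(v)=\mathbf 1\{u_j\le v\}$. Then
$$q(S_v)=\sum_jw_j(1-x_j(v))\sum_{R\subseteq V\setminus\{j\}}\prod_{i\in R}A_{ij}x_i(v).$$
Give the $u_j$ with $j\in S$ independent densities proportional to $e^{-t^*w_ju}$ on $[0,1]$. Equation (6) becomes $p_t(S)=c(S)\,t^{|S|}Z_V$, with $c(S)$ independent of $t$. The functions $\Phi_\omega$ are of three kinds:

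- $-(t-t^*)w_j\min(u_j,1)$, supported on $\{j\}$;
- $\theta_{ij}\mathbf 1\{u_i<u_j\le1\}$ for $i\ne j$, supported on $\{i,j\}$;
- $-tw_j\int_0^1(1-x_j(v))\prod_{i\in R}A_{ij}x_i(v)\,dv$ for $R\ne\emptyset$, supported on $R\cup\{j\}$.

Let $t$ be complex with $|t-t^*|\le2t_0:=\min(t^*/2,1/(32b))$. Since $|A_{ij}|\le2|\theta_{ij}|$ and $|t|\le2t^*$, the sum in (9) is at most
$$8bt_0+16\eta+8bt^*\Big(\prod_k(1+4|A_{ki}|)-1+\sum_j4|A_{ij}|\prod_k(1+4|A_{kj}|)\Big).$$
This is at most $\frac18+16\eta+64bt^*\eta e^{8\eta}<\frac12$.

By Lemma 8, the principal logarithm of $Z_V/Z_{V\setminus\{j\}}$ is analytic in this disc and bounded by $\log2$. The quantity $Z_{V\setminus\{j\}}$ is the same for $S$ and $S\cup\{j\}$. So $\nabla_j\ell_t(S)$ is the sum of a constant, $\log t$, and an analytic function bounded by $2\log2$.

Cauchy's estimates give $|\nabla_j\ell''_t(S)|+|\nabla_j\ell'''_t(S)|\le C$ for $|t-t^*|\le t_0$, uniformly in $S$ and $j$. This proves the second bound. The first follows by adding the items of $S$ one at a time, since $\ell_t(\emptyset)$ is linear in $t$.

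*Subcritical interactions.* Take $t_0=t^*/2$. For $R\subseteq B$ we have $|q(R)-q(\emptyset)|\le b(d+1)|B|$. By (6), $o_B(t)/t^{|B|}$ is thus the Laplace transform of a positive measure on $[-b(d+1)|B|,\,b(d+1)|B|]$. Up to sign, its logarithmic derivatives are cumulants of a law on this interval. The second and third derivatives of $\log o_B$ are therefore at most $C|B|^3$ in absolute value for $t\ge t^*/2$.

Let $n_j$ be the size of the component of $j$ in $S\cup\{j\}$. Lemma 6 gives
$$|\ell'''_t(S)|\le C\sum_jn_j^2,\qquad|\nabla_j\ell''_{t^*}(S)|\le Cn_j^3.$$
The sample is contained in the set of non-silent items, which includes each item independently with probability $\rho=1-e^{-bt^*}$. If $d=0$, then $n_j=1$. Otherwise $n_j$ is dominated by the size of a branching process with $\mathrm{Bin}(d,\rho)$ offspring at the root and $\mathrm{Bin}(d-1,\rho)$ offspring elsewhere. This process is subcritical with bounded offspring, so its size has moments of all orders. Both bounds follow. ∎

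The last step is the usual local asymptotic normality argument (van der Vaart, 1998).

*Proof of Theorem 2.* Bounding row and column sums gives $\|A\|\le2\eta$ in the weak case and $\|A\|\le db/a$ in the subcritical case. So Lemmas 3–5 apply.

By (6), $p_t(S)/t^{|S|}$ is log-convex in $t$. Hence $I_m=-\mathbb E\ell''_{t^*}\le m/(t^*)^2$. On the other hand, $\mu'(t^*)=\operatorname{Cov}(|S|,\ell'_{t^*})$. Lemma 5 and (3) then give $I_m\ge\gamma^2m^2/\operatorname{Var}|S|\ge cm$.

By (3) and Lemma 9, $\operatorname{Var}\ell''_{t^*}\le Cm$, so $-\ell''_{t^*}/I_m\to1$ in probability. Put $\xi_m=\ell'_{t^*}/\sqrt{I_m}$, which has second moment one and is therefore tight. Taylor's theorem and Lemma 9 give, for every fixed $x$,
$$\sup_{|h|\le x}\Big|\ell_{t^*+h/\sqrt{I_m}}-\ell_{t^*}-h\xi_m+\frac{h^2}2\Big|\to0\quad\text{in probability}.\tag{10}$$

For fixed $h$, the ratios $p_{t^*+h/\sqrt{I_m}}/p_{t^*}$ have mean one. By (2), their second moments are bounded for large $m$, so they are uniformly integrable. Every subsequential limit $\xi$ of $\xi_m$ thus satisfies $\mathbb Ee^{h\xi-h^2/2}=1$ for all $h$. It follows that $\xi_m\to\mathcal N(0,1)$ in distribution.

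Let $g_m$ be the posterior density of $\sqrt{I_m}(T-t^*)$, and let $\varphi$ be the standard normal density. Fix $\delta\in(0,1/2)$. By Lemma 3, the bounds on $I_m$, and tightness, we can choose $x$ so that, for all large $m$,
$$\int_{|h|>x}(1+h^2)\big(g_m(h)+\varphi(h-\xi_m)\big)\,dh\le\delta$$
with probability at least $1-\delta$.

By (10) and continuity of the prior, $g_m(h)=c_m\varphi(h-\xi_m)(1+o_P(1))$ uniformly on $[-x,x]$, for a random normalizer $c_m$. Both densities integrate to one, so $c_m=1+\mathcal O(\delta)+o_P(1)$ on the event above. Since $\delta$ is arbitrary and $\xi_m$ is tight,
$$\int(1+h^2)\,|g_m(h)-\varphi(h-\xi_m)|\,dh\to0\quad\text{in probability}.$$
This gives $\sqrt{I_m}(M_{\rm post}-t^*)=\xi_m+o_P(1)$, $I_mV_{\rm post}=1+o_P(1)$, and the convergence in total variation. ∎
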